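# Domination Analysis of Capacitated Vehicle Routing with Spare Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gutin, Vainshtein and Yeo asked where the capacitated vehicle routing problem (`CVRP`) lies in their classification of $\mathcal{DOM}$-easy and $\mathcal{DOM}$-hard problems. We prove that, unless P=NP, `CVRP` with a prescribed fleet is $\mathcal{DOM}$-hard, even when the fleet is so large that feasible solutions are easy to find. Suppose that there are $n$ customers and $s$ more vehicles than necessary. For $1\le s\le n^{1-\epsilon}$, no polynomial time algorithm has domination ratio $\exp(-n/(150s))$ unless P=NP (RP=NP for randomized algorithms). This holds even if the customers lie on a line and at most five fit in a vehicle. Conversely, if a bounded number of customers fit in a vehicle and $C\log^2 n\le s\le n$ for a suitable constant $C$, then a randomized polynomial time algorithm has domination ratio $\exp(-O((n/s)\log^3 n))$.

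*Keywords:* Combinatorial optimization; Domination analysis; Vehicle routing; Bin packing

## 1 Introduction

This paper studies the domination ratio of Glover and Punnen [7] for vehicle routing. An algorithm has domination ratio at least $q(n)$ if, on every instance of size $n$, its output is as good as or better than a fraction $q(n)$ of the feasible solutions. Gutin, Vainshtein and Yeo [9] call a problem $\mathcal{DOM}$-easy if an inverse polynomial ratio can be reached in polynomial time, and $\mathcal{DOM}$-hard otherwise.

Both `min TSP` and the Generalized TSP are $\mathcal{DOM}$-easy (see [9]), and the authors of [9] proposed `CVRP` as another extension of `min TSP` to classify. We consider the version in which the number of vehicles is part of the input (see [16]). If there are only just enough vehicles, then finding any feasible solution is a bin packing problem, and hardness says nothing about domination. This obstacle disappears as soon as there are $C\log^2n$ spare vehicles, by the algorithm of Karmarkar and Karp [13]. The question is what can be guaranteed from that point on.

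We show that the problem remains $\mathcal{DOM}$-hard with as many as $n^{1-\epsilon}$ spare vehicles, unless P=NP. We also show that our bound is nearly best possible for routes of bounded length. Suppose that at most $L\ge5$ customers fit in a vehicle and that $\lfloor n^\sigma\rfloor$ vehicles are spare, where $L$ and the rational $\sigma\in(0,1)$ are fixed. Then, provided RP$\ne$NP, the best domination ratio of a randomized polynomial time algorithm is
$$\exp\left(-n^{1-\sigma+o(1)}\right).$$
For an unlimited fleet and routes of bounded length, our randomized algorithm has ratio $\exp(-O(\log^3n))$. We do not decide whether the version with an unlimited fleet is $\mathcal{DOM}$-easy.

Both bounds come from the factor by which one extra vehicle multiplies the number of feasible solutions. With $s$ spare vehicles this factor can be $\exp(\Omega(n/s))$. Almost all solutions must then pack a small, hard group of customers perfectly, although the fleet as a whole has plenty of room. The algorithm, in turn, gives up $O(\log^2n)$ vehicles and pays a factor $\exp(O((n/s)\log n))$ for each.

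The guarantees of [9] for `min partition`, `max cut` and `max` $k$-`SAT` were improved by Alon, Gutin and Krivelevich [1]. Kühn, Osthus and Patel [14] studied TSP with weights 0 and 1. Berend, Skiena and Twitto [3] gave guarantees and hardness results for constrained problems in a model that also counts infeasible solutions; we count only feasible ones, as in [9]. There is a large literature on performance ratios for `CVRP` (see, e.g., [4]), but we know of no earlier bounds on its domination ratio beyond the bin packing observation above.

Our proofs draw on several known ideas. Making the witnesses of a hard problem outnumber all other solutions goes back to Jerrum, Valiant and Vazirani [12]. Counting by scaling or entropy maximization appears in [2, 15], and sampling from an estimate that nearly obeys a counting recurrence appears in [10]. One step of Lemma 4.3 is a form of the outlier removal of Dunagan and Vempala [5].

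## 2 Terminology and Notation

An instance of `CVRP` consists of a depot, customers $[n]=\{1,\dots,n\}$ with demands $0\le d_i\le Q$, distances between these points, and a fleet size $K$. A *route* is a nonempty sequence of distinct customers of total demand at most $Q$. Its cost is the length of the closed walk from the depot through these customers in order. A *feasible solution* is a set $X$ of at most $K$ routes that partition $[n]$, and its total cost is to be minimized. A solution *dominates* every feasible solution of equal or larger cost.

An instance has $s$ *spare vehicles* if the customers can be partitioned into at most $K-s$ routes. We write `CVRP`$(L,s)$ for the class of instances with $s$ spare vehicles in which no $L+1$ customers fit in one vehicle. An unlimited fleet corresponds to $K=2n$ and $s=n$.

A randomized algorithm has domination ratio at least $q$ on a class of instances if, on each of them, it returns a feasible solution, and with probability at least $2/3$ this solution dominates at least a fraction $q$ of all feasible solutions.

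Logarithms are natural, $t_+=\max(t,0)$, and $n$ is assumed to be sufficiently large. We use two classical results.

First, `3-partition` is strongly NP-complete [6]. Its input consists of positive integers $a_1,\dots,a_{3g}\le b$ with sum $gb$, and the question is whether they can be split into $g$ triples of sum $b$.

Second, a *fractional packing* gives nonnegative weights to multisets of customers of total demand at most $Q$, so that each customer is covered with weight at least 1. The polynomial time algorithm of Karmarkar and Karp [13] partitions the customers into at most $N+O(\log^2n)$ routes whenever there is a fractional packing of total weight $N$.

## 3 $\mathcal{DOM}$-hardness

**Theorem 3.1** *Let $\epsilon>0$, and let $s=s(n)$ be an integer, computable in time polynomial in $n$, with $1\le s\le n^{1-\epsilon}$. Unless P=NP, no polynomial time algorithm has domination ratio at least $\exp(-n/(150s))$ on* `CVRP`$(5,s)$ *for all large $n$. The same holds for randomized algorithms unless RP=NP. Both statements remain true if all points lie on a line and all numbers are integers bounded by a polynomial in $n$.*

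Take an instance of `3-partition` and an integer $n\equiv3g\pmod 5$. Put
$$T=\left\lfloor \frac n{150s}\right\rfloor,\qquad M=50s,\qquad P=n-2MT-3g,\qquad K=MT+g+\frac P5+s .$$
We will choose $n$ so that $T\ge2$ and $P\ge20s$. Let $Q=1$. There are three kinds of customers.

- There are $3g$ *keys*, of demands $\frac13+\frac{3a_i-b}{300b}$. Three keys fit together exactly when their numbers $a_i$ have sum at most $b$.
- There are $2MT$ *halves*. For each *level* $j=1,\dots,T$, there are $M$ *big* halves of demand $\frac12+\frac j{100T}$ and $M$ *small* halves of demand $\frac12-\frac j{100T}$.
- There are $P$ *fillers*, of demand $\frac15$.

At most five customers fit in a vehicle. If the `3-partition` instance is solvable, then there are $s$ spare vehicles: use $g$ triples of keys, $MT$ pairs of halves and $P/5$ routes of fillers.

A key is *stray* if its route does not contain three keys. A feasible solution is *bad* if it has a stray key, and *good* otherwise. A good solution gives $g$ triples of sum at most $b$, and hence solves the `3-partition` instance.

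**Lemma 3.2** *If the* `3-partition` *instance is solvable, then the fraction of feasible solutions that are bad is at most $3^{-T}n^{O(g)}$.*

**Proof:** Regard a solution as a loading of $K$ vehicles, some possibly empty. The *core* of a vehicle is its set of keys (G) and halves (H). Its number of *slots* is the largest number of fillers that fit together with the core. The demands of keys and halves are within $1/100$ of $1/3$ and $1/2$, so the only possibilities are the following.

| core | empty | H | HH | G | GG | GGG | GH |
|---|---|---|---|---|---|---|---|
| slots | 5 | 2 | 0 | 3 | 1 | 0 | 0 |

Call a half *lone* if its route contains no other half. In every column, the number of slots is obtained from 5 by subtracting $5/2$ for each half, $5/3$ for each key, a further $1/2$ for a lone half, and a further $1/3$ for each stray key. If there are $2v$ lone halves and $f$ stray keys, the total number of slots is therefore
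$$5K-5MT-5g-v-f/3=P+5s-v-f/3. \tag{1}$$
This is at least $P$. Hence $v\le5s$ in every feasible solution, and $v\le5s-1$ in every bad one.

The only halves that fit with a big half of level $i$ are the small halves of level at least $i$. Say that a route *crosses* $j$ if it consists of a big half of level at most $j$ and a small half of level greater than $j$. The levels above $j$ contain equally many big and small halves. So the number of routes crossing $j$ is at most the number of lone big halves, which is at most $10s$. It follows that every feasible solution has, for each $j$, at least $M-20s=30s$ routes consisting of a big and a small half of level $j$.

Let $X$ be bad. For each $j$ choose one such route, with big half $B_j$ and small half $S_j$. There are at least $(30s)^T$ choices. Fix a solution of the `3-partition` instance and change $X$ as follows.

1. For $j<T$, replace $S_j$ by $S_{j+1}$ in the $j$th chosen route. The new route is feasible and crosses $j$.
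2. Empty the vehicle of the $T$th chosen route and all vehicles carrying keys. Now all keys and at most $3g+2$ halves, including $S_1$ and $B_T$, are unplaced.
3. Give a separate vehicle to each of the $g$ triples of keys and to each unplaced half. Use vehicles with empty core, first removing their fillers.
4. Put the $O(g)$ removed fillers into free slots.

The new cores have $2(v+1)$ lone halves and no stray key. There are $g+MT+v+1\le K$ nonempty cores, since $v+1\le5s$ and $P\ge20s$. Thus Step 3 is possible. By (1), so is Step 4. We obtain a feasible solution $X'$.

Apart from the routes in Step 1, only $O(g)$ routes of $X$ were changed. To recover $X$ and the chosen routes from $X'$, it suffices to know the $T-1$ routes created in Step 1, the customer $S_1$, and the $O(g)$ other changed routes of $X$. At most $10s$ routes of $X'$ cross any given $j$, so there are at most $(10s)^{T-1}n^{O(g)}$ possibilities. Dividing by $(30s)^T$ proves the lemma. □

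**Proof of Theorem 3.1:** Choose $n\ge\max(b,g^{2/\epsilon})$ sufficiently large, polynomially bounded in $b$ and $g$, and congruent to $3g$ modulo 5. Then $T\ge2$, $P\ge20s$ and $g\log n=o(n/s)$. As $\log3>1$, the bound in Lemma 3.2 is smaller than $\exp(-n/(150s))$.

Put the depot at 0. Put customer $i$ at $1+i/(4n^2)$ if it is a key, and at $i/(4n^2)$ otherwise. A solution has at most $2n$ arcs, so a good solution costs at most $2g+1/2$. A bad solution has at least $g+1$ routes containing keys, so it costs at least $2g+2$. Thus a bad solution dominates only bad solutions. After scaling, all numbers are polynomially bounded integers.

Run the supposed algorithm for its polynomial time bound, and accept if it returns a good solution. If the `3-partition` instance is solvable, the algorithm must do so (with probability at least $2/3$ if it is randomized). Otherwise no good solution exists. □

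**Corollary 3.3** `CVRP` *with a prescribed fleet is $\mathcal{DOM}$-hard unless P=NP, even with $\lfloor n^{1-\epsilon}\rfloor$ spare vehicles for any fixed $\epsilon\in(0,1)$. Under the Exponential Time Hypothesis [11], there is a constant $a$ such that it is $\mathcal{DOM}$-hard even with $\lfloor n/\log^an\rfloor$ spare vehicles.*

**Proof:** The first claim is immediate. For the second, reduce a `3-SAT` formula with $m$ variables to `3-partition` with $g,b\le m^{O(1)}$. Use the same construction with $n=2^{\lceil\sqrt m\rceil}+O(1)$ and $s=\lfloor n/\log^an\rfloor$. If $a$ is large enough, then $g\log n=o(T)$, and the fraction in Lemma 3.2 is $n^{-\omega(1)}$. A polynomial time algorithm with inverse polynomial domination ratio would decide the formula in time $2^{O(\sqrt m)}$. □

The proof of Lemma 3.2 also applies if a route is identified with its reverse, or if vehicles are labelled. If exactly $K$ nonempty routes are required, we finish the construction of $X'$ by splitting $O(g)$ unchanged pairs of halves, so as to occupy the empty vehicles. The hardness results therefore hold under these conventions too.

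## 4 A Nearly Matching Algorithm

**Theorem 4.1** *For every fixed $L$ there are a constant $C$ and a randomized polynomial time algorithm which, given $s$ with $C\log^2n\le s\le n$, has domination ratio at least $\exp(-C(n/s)\log^3n)$ on* `CVRP`$(L,s)$.

The algorithm ignores the distances. It draws a solution from a distribution in which no solution is too likely. Throughout this section, constants depend only on $L$, and $d_1\le\dots\le d_n$.

For $S\subseteq[n]$, let $R(S)$ be the set of routes within $S$. For an integer $k$, let $Z(S,k)$ be the number of partitions of $S$ into at most $k$ routes. Counting partitions with a marked customer gives
$$|S|\,Z(S,k)=\sum_{c\in R(S)}|c|\,Z(S\setminus c,k-1). \tag{2}$$
We construct a computable estimate of $Z$ that nearly satisfies (2).

A *word* over $S$ is a nonempty sequence of at most $L$ members of $S$, with repetitions allowed, of total demand at most $Q$. Let $W(S)$ be the set of words. Write $w_i$ for the number of occurrences of $i$ in $w$, and put $y(w)=\sum_iw_iy_i$ for $y\in\mathbb R^S$. Fix a parameter $\Lambda$ with $\log(2n+1)\le\Lambda\le n^2$, and define
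$$\Phi(S,k)=\min_{y\in\mathbb R^S,\ 0\le\lambda\le\Lambda}\Big\{\sum_{w\in W(S)}e^{y(w)-\lambda}-\sum_{i\in S}(y_i+1)+\lambda k\Big\}. \tag{3}$$
The words of length one make the objective tend to infinity with $\|y\|$, so the minimum is attained. For a minimizer $(y,\lambda)$, call $x_w=e^{y(w)-\lambda}$ the *weight* of $w$, and let $N=\sum_wx_w$. The optimality conditions are
$$\sum_ww_ix_w=1\quad(i\in S),\qquad(\lambda'-\lambda)(k-N)\ge0\quad(0\le\lambda'\le\Lambda). \tag{4}$$
In particular, $x$ is a fractional packing of $S$, $\sum_w|w|x_w=|S|$, and $|S|/L\le N\le|S|$. Substituting (4) into (3), and using Jensen's inequality with $|W(S)|\le Ln^L$, we get
$$\Phi(S,k)=\sum_wx_w(1-\log x_w)-|S|-\Lambda(N-k)_+\le O(|S|\log n)-\Lambda(N-k)_+ . \tag{5}$$
On the other hand,
$$\Phi(S,k)\ge-|S|\quad\text{if }Z(S,k)>0. \tag{6}$$
To see this, keep in (3) only the routes of one partition and use $e^t\ge t$.

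Divide $S$ into *blocks* according to the value of $\lfloor y_i\rfloor$. Let $I_i$ consist of the members $j\le i$ of the block of $i$. Put $r_i=|I_i|$ and $\rho(w)=\sum_iw_i/r_i$. Finally, let $\kappa(i,j)$ be the sum over words $w$ of $x_w$ times the number of ordered pairs of distinct positions of $w$ holding $i$ and $j$, respectively. Here $i=j$ is allowed.

**Lemma 4.2** *We have $|y_i|\le\Lambda$ and $\kappa(i,j)\le eL/r_j$ for all $i,j\in S$. There are $O(\Lambda)$ blocks. Both $\sum_wx_w\rho(w)$ and the total weight of the words with a repetition are $O(\Lambda\log n)$.*

**Proof:** A *context* $\gamma$ is a sequence with one blank position and with its other letters in $S$. Put $x_\gamma=e^{y(\gamma)-\lambda}$, where the blank contributes nothing to $y(\gamma)$. The context *accepts* $i$ if filling the blank with $i$ gives a word, which we denote by $\gamma[i]$. Let $D_i$ be the total weight of the contexts accepting $i$. By (4),
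$$e^{y_i}D_i=1. \tag{7}$$
The blank alone shows that $D_i\ge e^{-\Lambda}$. Deleting the blank from any other accepting context leaves a word, so $D_i\le1+\sum_w(|w|+1)x_w\le2n+1$. Hence $|y_i|\le\Lambda$, and there are $O(\Lambda)$ blocks.

Replacing an occurrence of $j$ by $j'\in I_j$ turns a word into a word and multiplies its weight by at least $1/e$. Thus $\kappa(i,j')\ge\kappa(i,j)/e$ for every $j'\in I_j$. Since $\sum_{j'}\kappa(i,j')\le L$ by (4), we obtain $\kappa(i,j)\le eL/r_j$.

Summing over each block gives $\sum_wx_w\rho(w)=\sum_i1/r_i=O(\Lambda\log n)$. The words with a repetition have total weight at most $\sum_i\kappa(i,i)=O(\Lambda\log n)$. □

The next lemma is the main step. Its error term depends on the number of blocks, which may be far smaller than the number of customers.

**Lemma 4.3** *There is a constant $C_1\ge1$ such that, with $E=C_1\Lambda\log n$, for all nonempty $S$ and all $k$,*
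$$|S|-E\le\sum_{c\in R(S)}|c|\,e^{\Phi(S\setminus c,\,k-1)-\Phi(S,k)}\le|S|+E .$$

**Proof:** *The upper bound.* For a route $c$, let $m_c(w)=\sum_{i\in c}w_i$ and $\omega(c)=\sum_wx_w(m_c(w)-1)_+$. By (4), the words meeting $c$ have total weight $|c|-\omega(c)$. Also $0\le\omega(c)\le L$, and
$$\omega(c)\le\sum_{i,j\in c}\kappa(i,j)=O(\rho(c)).$$
The objective defining $\Phi(S\setminus c,k-1)$, evaluated at the restriction of $(y,\lambda)$, equals
$$\Phi(S,k)+\log x_c+\omega(c). \tag{8}$$
So the sum in the lemma is at most $\sum_c|c|x_c(1+O(\rho(c)))\le|S|+O(\Lambda\log n)$.

*Regular routes.* For the lower bound we first discard some routes. Let $\delta>0$ be a small constant, and let $p$ be the number of blocks. For a word $w$, let $a(w)\in\mathbb R^{1+p}$ have first coordinate 1, followed by the numbers of letters of $w$ in the blocks. For $G\subseteq W(S)$, put
$$A=n^{-10}I+\sum_{w\in G}x_wa(w)a(w)^{\mathsf T},\qquad\ell(w)=a(w)^{\mathsf T}A^{-1}a(w).$$
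Start with $G=W(S)$. While some $w\in G$ has $\ell(w)>\delta$, delete it and update $A$ and $\ell$. Each deletion multiplies $\det A$ by $1-x_w\ell(w)\le e^{-\delta x_w}$. The eigenvalues of $A$ always lie between $n^{-10}$ and $O(n)$, so the deleted words have total weight $O(\Lambda\log n)$. For the final $G$,
$$\sum_{w\in G}x_w\ell(w)=\operatorname{tr}(I-n^{-10}A^{-1})\le p+1. \tag{9}$$
Call a route $c$ *regular* if $c\in G$ and $\rho(c)\le\delta$. By Lemma 4.2, the words that are not regular routes have total weight $O(\Lambda\log n)$.

*Removing a regular route.* Fix a regular $c$ and let $S'=S\setminus c$. We claim that there are weights $x'_w=x_w(1+h_w)$ on $W(S')$ with
$$|h_w|\le\tfrac12,\qquad\sum_wx_wh_w^2=O(\rho(c)+\ell(c)), \tag{10}$$
$$\Big|\sum_wx'_w-(N-1)\Big|+\sum_{j\in S'}\Big|\sum_ww_jx'_w-1\Big|\le n^{-4}. \tag{11}$$
Call a function $h$ *small* if $\max|h_w|=O(\delta)$ and $\sum x_wh_w^2=O(\rho(c)+\ell(c))$, with constants independent of $\delta$. We build $h$ as a sum of three small functions. This gives (10) once $\delta$ is small enough.

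First we correct the block totals. Put $h^{(1)}_w=-a(w)^{\mathsf T}A^{-1}a(c)$ for $w\in G$, and $h^{(1)}_w=0$ otherwise. The Cauchy–Schwarz inequality gives $|h^{(1)}_w|\le\delta$, and the definition of $A$ gives $\sum x_w(h^{(1)}_w)^2\le\ell(c)$. Moreover,
$$\sum_{w\in W(S)}x_w(1+h_w^{(1)})a(w)=\big(N-1,\ (|B\setminus c|)_{B}\big)+u, \tag{12}$$
where $B$ runs over the blocks and $u=n^{-10}A^{-1}a(c)$. We have $\|u\|_2^2\le n^{-10}\ell(c)$ and $p\le n$, so $\|u\|_1\le n^{-4}$.

Next we move all weight onto $W(S')$. In each word meeting $c$, replace every occurrence of every $i\in c$ independently by a uniformly random member of $I_i\setminus c$. Distribute the current weight of the word among the outcomes according to their probabilities. As $r_i\ge1/\delta\ge2L$, we have $|I_i\setminus c|\ge r_i/2$. The outcomes are words with the same vector $a(w)$, so the total in (12) is preserved.

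Let $x_vh^{(2)}_v$ be the weight received by $v\in W(S')$. A word that sends weight to $v$ is obtained from $v$ by changing a nonempty set of positions to letters of $c$. A position changed to $i$ contributes a factor at most $e$ to the weight $x_w$, and a factor at most $2/r_i$ to the probability. Hence
$$0\le h^{(2)}_v\le2\big((1+2e\rho(c))^L-1\big)=O(\rho(c)).$$
The total weight moved is at most $2L$, so $h^{(2)}$ is small.

Finally we correct the coverage within each block. At this point $j\in S'$ is covered with weight $1+\xi_j$, where
$$\xi_j=-\tau_j+\sum_{w\in W(S')}w_jx_w\big(h^{(1)}_w+h^{(2)}_w\big),\qquad\tau_j=\sum_{w\text{ meets }c}w_jx_w .$$
Here $\tau_j\le\sum_{i\in c}\kappa(j,i)\le eL\rho(c)$ and $\sum_j\tau_j\le L^2$. Together with (4) and the Cauchy–Schwarz inequality, this gives
$$\max_j|\xi_j|=O(\delta),\qquad\sum_j\xi_j^2=O(\rho(c)+\ell(c)).$$
For $j\in B\setminus c$, let $\tilde\xi_j$ be $\xi_j$ minus the average of $\xi$ over $B\setminus c$. The same two bounds hold for $\tilde\xi$.

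For a block $B$ with largest member $m$, let $\Gamma_B$ be the set of contexts over $S'$ that accept $m$, and let $D'_B$ be their total weight. These contexts accept every member of $B$. By (7),
$$e^{y_m}D'_B\ge1-\sum_{i\in c}\kappa(m,i)\ge1-eL\delta\ge\tfrac12 .$$
So $e^{y_j}D'_B\ge1/(2e)$ for all $j\in B$.

For every $B$, every $\gamma\in\Gamma_B$ and every $j\in B\setminus c$, subtract $\tilde\xi_jx_\gamma/D'_B$ from the weight of $\gamma[j]$. For fixed $B$ and $\gamma$ these changes sum to zero. They therefore affect neither the total weight nor the coverage contributed by the non-blank positions. Through the blanks, the coverage of $j$ falls by exactly $\tilde\xi_j$.

Write $x_wh^{(3)}_w$ for the resulting change in the weight of $w$. Then $|h^{(3)}_w|\le2e\sum_jw_j|\tilde\xi_j|$, and so $\sum_wx_w(h^{(3)}_w)^2\le4e^2L\sum_j\tilde\xi_j^2$. Thus $h^{(3)}$ is small. The remaining errors in coverage are the block averages of $\xi$. By (12), the left side of (11) now equals $\|u\|_1$, which proves the claim.

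*The lower bound.* Let $(y',\lambda')$ attain $\Phi(S',k-1)$. Put $\theta_j=y'_j-y_j$, $\theta_0=\lambda-\lambda'$ and $\theta(w)=\theta_0+\sum_jw_j\theta_j$. By Lemma 4.2, $\theta_0$ and all $\theta_j$ have absolute value at most $2\Lambda$. The value $\Phi(S',k-1)$ equals (8) plus
$$\sum_{w\in W(S')}x_w(e^{\theta(w)}-1)-\sum_{j\in S'}\theta_j-\theta_0(k-1). \tag{13}$$
By (4), $-\theta_0(k-1)\ge-\theta_0(N-1)$. Using (11), we see that (13) is at least
$$\sum_{w\in W(S')}x_w\big(e^{\theta(w)}-1-(1+h_w)\theta(w)\big)-2\Lambda n^{-4}.$$
For $h>-1$ and all real $t$, we have $e^t-1-(1+h)t\ge h-(1+h)\log(1+h)\ge-h^2$. Therefore (10) gives
$$e^{\Phi(S\setminus c,k-1)-\Phi(S,k)}\ge x_c\big(1-O(\rho(c)+\ell(c)+1/n)\big).$$
Multiply by $|c|$ and sum over the regular routes. By Lemma 4.2 and (9), the result is at least $|S|-O(\Lambda\log n)$. □

**Proof of Theorem 4.1:** We may assume that $K\le2n$. Write $\varphi(j)=\Phi([n],j)$. Since $Z(\emptyset,k)\le e^{\Phi(\emptyset,k)}$, induction using (2) and Lemma 4.3 gives
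$$Z([n],j)\le e^{\varphi(j)}\prod_{m=1}^n\Big(1+\frac Em\Big)\le\exp\big(\varphi(j)+C_2\Lambda\log^2n\big) \tag{14}$$
for a constant $C_2$.

Consider the following algorithm $\mathcal R$, with an integer parameter $k_0$. It starts with $S=[n]$ and $k=k_0$. While $|S|>2E$, it selects $c\in R(S)$ with probability proportional to $|c|e^{\Phi(S\setminus c,k-1)}$, and replaces $(S,k)$ by $(S\setminus c,k-1)$. It then packs the remaining customers by the Karmarkar–Karp algorithm.

Suppose that the loop selects $c_1,\dots,c_r$, and let $S_i$ be the set remaining after $i$ selections. By Lemma 4.3, this sequence has probability at most
$$e^{\Phi(S_r,k_0-r)-\varphi(k_0)}\prod_{i=1}^r\frac{|c_i|}{|S_{i-1}|-E}\le e^{\Phi(S_r,k_0-r)-\varphi(k_0)+O(E\log n)}\prod_{i=1}^r\frac{|c_i|}{|S_{i-1}|}.$$
Let $N$ be the total weight of the fractional packing associated with $\Phi(S_r,k_0-r)$. The output $X$ has at most $r+N+O(\log^2n)$ routes. As $|S_r|\le2E$, inequality (5) gives
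$$\Phi(S_r,k_0-r)\le O(\Lambda\log^2n)-\Lambda(|X|-k_0)_+ .$$
For fixed $X$, the product $\prod_i|c_i|/|S_{i-1}|$ is the probability of obtaining $c_1,\dots,c_r$ by repeatedly removing from $X$ the route of a uniformly random remaining customer, until at most $2E$ customers remain. These products sum to at most 1 over the sequences that lead to $X$. After increasing $C_2$ if necessary, we obtain
$$\Pr[\mathcal R\text{ returns }X]\le\exp\big(-\varphi(k_0)-\Lambda(|X|-k_0)_++C_2\Lambda\log^2n\big). \tag{15}$$

The algorithm runs in polynomial time. There are at most $Ln^L$ words, and by Lemma 4.2 the convex program (3) can be restricted to $|y_i|\le\Lambda$. On this box its objective and gradient are bounded by $\exp(n^{O(1)})$, so the ellipsoid method [8] computes $\Phi$ to within $n^{-2}$. With polynomially many random bits, each selection probability can then be realized to within a factor $1+O(n^{-2})$. The resulting loss in (15) is absorbed in $C_2$.

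It remains to choose the parameters. Let
$$t=\lceil(4C_2+2)\log^2n\rceil,\qquad k_0=K-t,\qquad\Lambda=\lceil C_0(n/s)\log n\rceil,$$
and take $C$ large enough that $t\le s/2$. The function $\varphi$ is concave, being a minimum of affine functions. We have $\varphi(K-s)\ge-n$ by (6), and $\varphi(k_0)\le O(n\log n)$ by (5). Since $k_0-(K-s)\ge s/2$, a sufficiently large constant $C_0$ ensures that
$$\varphi(j)\le\varphi(k_0)+\Lambda(j-k_0)/2\qquad(j\ge k_0). \tag{16}$$

By (14), (15) and (16), for $i\ge1$ the probability that $\mathcal R$ uses exactly $K+i$ routes is at most
$$\exp\big(-\Lambda(t+i)/2+2C_2\Lambda\log^2n\big)\le\exp(-\Lambda\log^2n-\Lambda i/2).$$
So its output is infeasible with probability at most $1/6$. In that event we return the Karmarkar–Karp packing of all customers, which is feasible when $C$ is large enough.

The same three inequalities show that $\mathcal R$ returns any given solution with probability at most $U/Z([n],K)$, where
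$$U=\exp\big(\Lambda t/2+2C_2\Lambda\log^2n\big)=\exp\big(O((n/s)\log^3n)\big).$$
Put $q=1/(6U)$, and consider the feasible solutions that dominate fewer than $qZ([n],K)$ solutions. There are fewer than $qZ([n],K)$ of them, because the cheapest one dominates them all. Hence $\mathcal R$ returns one of them with probability at most $1/6$. The domination ratio is therefore at least $q$. □

Theorems 3.1 and 4.1 have the following consequences.

**Corollary 4.4** *Fix $L\ge5$ and a rational $\sigma\in(0,1)$. On* `CVRP`$(L,\lfloor n^\sigma\rfloor)$, *a randomized polynomial time algorithm achieves domination ratio $\exp(-O(n^{1-\sigma}\log^3n))$, and none achieves $\exp(-o(n^{1-\sigma}))$ unless RP=NP.*

**Corollary 4.5** *Suppose that a bounded number of customers fit in a vehicle, and that the fleet is unlimited or has $\Omega(n)$ spare vehicles. Then a randomized polynomial time algorithm achieves domination ratio $\exp(-O(\log^3n))$.*

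## 5 Further Research

We have shown that the $\mathcal{DOM}$-easiness of `min TSP` does not extend to `CVRP` with a prescribed fleet, unless P=NP. The main remaining question is whether `CVRP` with an unlimited fleet is $\mathcal{DOM}$-easy. Our construction does not apply there: every customer can be moved to a route of its own, so a bad packing of the keys takes no capacity away from the halves. Corollary 4.5 comes within a quasi-polynomial factor of a positive answer for randomized algorithms and routes of bounded length.

Theorem 4.1 uses the bound on route length both in its running time and in Lemma 4.3. We do not know whether this restriction, or the use of randomness, can be removed. It also remains to close the gap of $\log^3n$ between the exponents in Theorems 3.1 and 4.1.

## References

[1] N. Alon, G. Gutin and M. Krivelevich, Algorithms with large domination ratio. *J. Algorithms* **50** (2004) 118–131.

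[2] A. Barvinok and J.A. Hartigan, Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. *Adv. Appl. Math.* **45** (2010) 252–289.

[3] D. Berend, S.S. Skiena and Y. Twitto, Combinatorial dominance guarantees for problems with infeasible solutions. *ACM Trans. Algorithms* **5** (2008), Article 8.

[4] J. Blauth, V. Traub and J. Vygen, Improving the approximation ratio for capacitated vehicle routing. arXiv:2011.05235.

[5] J. Dunagan and S. Vempala, Optimal outlier removal in high-dimensional spaces. *J. Comput. System Sci.* **68** (2004) 335–373.

[6] M.R. Garey and D.S. Johnson, *Computers and Intractability*, Freeman, San Francisco, 1979.

[7] F. Glover and A. Punnen, The travelling salesman problem: new solvable cases and linkages with the development of approximation algorithms. *J. Oper. Res. Soc.* **48** (1997) 502–510.

[8] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

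[9] G. Gutin, A. Vainshtein and A. Yeo, Domination analysis of combinatorial optimization problems. *Discrete Appl. Math.* **129** (2003) 513–520.

[10] M. Huber, Exact sampling from perfect matchings of dense regular bipartite graphs. *Algorithmica* **44** (2006) 183–193.

[11] R. Impagliazzo and R. Paturi, On the complexity of $k$-SAT. *J. Comput. System Sci.* **62** (2001) 367–375.

[12] M.R. Jerrum, L.G. Valiant and V.V. Vazirani, Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.* **43** (1986) 169–188.

[13] N. Karmarkar and R.M. Karp, An efficient approximation scheme for the one-dimensional bin-packing problem. *Proc. 23rd IEEE Symp. on Foundations of Computer Science* (1982) 312–320.

[14] D. Kühn, D. Osthus and V. Patel, A domination algorithm for $\{0,1\}$-instances of the travelling salesman problem. *Random Structures Algorithms* **48** (2016) 427–453.

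[15] N. Linial, A. Samorodnitsky and A. Wigderson, A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. *Combinatorica* **20** (2000) 545–568.

[16] P. Toth and D. Vigo (eds.), *The Vehicle Routing Problem*, SIAM, Philadelphia, 2002.
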